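# The Cost of Error Tails in Distribution-Free Robust Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust regression of a polynomial $p$ of total degree $d$ in $n$ variables when the covariate law is arbitrary and unknown. Each label is independently an outlier with probability at most $\rho<1/2$. The other labels carry adversarial errors bounded by an unknown $\sigma$. The goal is error at most $C\sigma$ outside a set of probability $\eta$. Ignoring computation, $\widetilde O_\rho(n^d/\eta)$ samples suffice for $C=2$.

For every integer $s\ge1$, we give an estimator that solves two semidefinite programs of size polynomial in $n^{ds}$ and the sample size. From $\widetilde O_\rho((n+1)^{ds}/\eta)$ samples, its error exceeds $C\sigma$ on mass at most $O_\rho((2/C)^{2s})+\eta$, for all $C\ge3$ at once. Taking $s=O_\rho(\varepsilon^{-1/2}\log(2/\eta))$ gives the factor $2+\varepsilon$. With an exact SDP oracle, the estimator needs no bound on the noise, signal, or covariates.

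For every fixed $\rho>0$, statistical-query and low-degree lower bounds show that the resulting exponent $d\log(1/\eta)/\log C$ has the right order for $C\ge3$ and small $\eta$. The low-degree bound, which concerns an associated testing problem, also matches the sample exponent $ds$ exactly. Finally, if learning $\ell$-bit parities with constant noise takes time $2^{\omega(\ell^{2/3})}$, then no algorithm attains any constant $C$ in time $\mathrm{poly}(n^d,1/\eta)$.

## 1 Introduction and main results

In a fixed number of variables, a polynomial can be recovered efficiently to uniform error $(2+\varepsilon)\sigma$ when almost half of its labels are random outliers [1, 18]. The paper [25] achieves this with optimal degree exponents and with a number of optimization calls independent of the signal scale. These algorithms use Chebyshev or uniform designs and exponentially many samples in $n$. For a supremum-norm guarantee, exponential dependence can be necessary even in degree one [1, Appendix A of the arXiv version].

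We ask for the same pointwise accuracy outside a set of small probability. This makes sense in every dimension and for every design, and it has no statistical obstruction. The question is what it costs computationally.

Let $V$ be a $D$-dimensional space of Borel functions on $\mathbb R^n$ that contains the constants. Let $V^s$ be the span of products of $s$ elements of $V$. The main example is the space $\mathcal P_d$ of polynomials of *total* degree at most $d$, for which $\dim V^s=\binom{n+ds}{n}\le(n+1)^{ds}$.

We use the noise model of [25]. The target $p\in V$ is observed through $(X_i,Y_i)_{i=1}^M$, where the $X_i$ are i.i.d. from a law $\mu$. The outlier indicators $O_i\in\{0,1\}$ are independent of one another and of the covariates, and $\mathbb P(O_i=1)\le\rho<1/2$. The only restriction on the labels is
$$|Y_i-p(X_i)|\le\sigma\qquad\text{whenever }O_i=0.$$
They may be chosen with knowledge of $p$, all covariates, and all indicators. For a hypothesis $h$, put
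$$\operatorname{err}_C(h):=\mu\{x:|h(x)-p(x)|>C\sigma\}.$$

An inefficient estimator attains $\operatorname{err}_2\le\eta$ from $\widetilde O_\rho(D/\eta)$ samples (Proposition A.1). If $\rho=0$, a minimax linear program does the same. The case $\sigma=0$ is treated efficiently in [14]. The difficulty arises when both kinds of noise are present.

Table 1: Guarantees with random outliers. The last column suppresses logarithms and dependence on $\rho$.

| Method | Design | Guarantee | Cost |
|---|---|---|---|
| [25] | product-Chebyshev | uniform error $(2+\varepsilon)\sigma$ | $O_n((d/\varepsilon)^n)$ samples |
| [14] | minimal assumptions | exact recovery when $\sigma=0$ | polynomial |
| [6] | arbitrary, bounded | mean-square error | polynomial, given a signal bound |
| This work | arbitrary | $\operatorname{err}_C\lesssim(2/C)^{2s}+\eta$ for $C\ge3$ | $\dim V^s/\eta$ samples, two SDPs |

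Our computational model is that of [25], with an exact semidefinite-programming oracle in place of the LP oracle. Appendix A.2 gives a version for rational inputs in the Turing model. Write $T_s$ for the Chebyshev polynomial of the first kind.

**Theorem 1.1 (Main theorem).** *Let $s\ge1$ be an integer, $L=\dim V^s$, $M\ge L$, $0\le\rho<1/2$, and $0<\delta<1$. There is an estimator $\widehat p\in V$, given neither $\mu$ nor $\sigma$, with the following properties.*

1. *With probability at least $1-\delta$, for all admissible labels and all $C>2$,*
$$\operatorname{err}_C(\widehat p)\le\frac{4}{(1-2\rho)\,(T_s(C/2)^2-1)}+\frac{K\,L\log(2M/\delta)}{(1-2\rho)^2M},\tag{1.1}$$
*where $K$ is an absolute constant. If $\sigma=0$, the second term alone bounds $\mu\{\widehat p\ne p\}$.*
2. *It makes at most two SDP-oracle calls. Their sizes, and all other work, are polynomial in $M$ and $(D+2)^s$.*

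For $C\ge3$ we have $T_s(C/2)^2-1\ge\frac12(C/2)^{2s}$. Hence $\operatorname{err}_C\le\eta$ holds with $M=O_\rho(\eta^{-1}L\log(2L/\eta\delta))$ and
$$s=\left\lceil\frac{\log\big(16/((1-2\rho)\eta)\big)}{2\log(C/2)}\right\rceil.\tag{1.2}$$
For $C=2+\varepsilon$ with $0<\varepsilon\le1$, the identity $T_s(\cosh u)^2-1=\sinh^2(su)$ shows that $s=O_\rho(\varepsilon^{-1/2}\log(2/\eta))$ suffices.

We give lower bounds in two standard models. A *statistical-query (SQ) learner* [19] receives expectations of $[-1,1]$-valued functions of $(X,Y)$, up to an additive tolerance. A statistic has *sample-degree* at most $k$ if it is a sum of functions that each involve at most $k$ samples. This includes every polynomial of degree $k$ in the data.

**Theorem 1.2 (Lower bounds).** *Fix integers $d,m\ge1$ and reals $C\ge1$, $0<\rho<1/2$, $0<\gamma<1$. With $c=e^{-17}$, put*
$$\eta_m=\frac\rho{12}\Big(\frac cC\Big)^m,\qquad M_*=n^{d(m+1)/2-\gamma},\qquad k=\lfloor n^{\gamma/(m+1)}\rfloor.$$
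*For all large $n$, there is a random instance $P_w$ of the model with $p\in\mathcal P_d$, a design on $[-1,1]^n$, and a known $\sigma>0$. There is also a law $P_0$ under which $X$ and $Y$ are independent. They have the following properties.*

1. *Every SQ learner making at most $2^k$ queries of tolerance at least $1/M_*$ outputs, for some valid oracle, a hypothesis with $\operatorname{err}_C>\eta_m$ with probability at least $2/3$. The hypothesis need not be a polynomial.*
2. *A learner achieving $\operatorname{err}_C\le\eta_m$ distinguishes $P_w$ from $P_0$ using $O(\eta_m^{-2})$ additional samples. However, every statistic $f$ of sample-degree at most $k$ on $M\le M_*$ samples satisfies*
$$\big|\mathbb E_w\mathbb E_{P_w^M}f-\mathbb E_{P_0^M}f\big|\le o(1)\sqrt{\operatorname{Var}_{P_0^M}f}.$$

Take $m=2s-1$. Roughly $n^{ds}$ samples give a tail of order $C^{-2s}$ by Theorem 1.1. With $n^{ds-\gamma}$ samples, even a small constant times $C^{-(2s-1)}$ is beyond the low-degree barrier.

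For general $\eta\le\eta_1$, take the largest $m$ with $\eta_m\ge\eta$. Then
$$\frac{m+1}2>\frac{\log(\rho/(12\eta))}{2\log(C/c)}.\tag{1.3}$$
For $C\ge3$ and fixed $\rho$, the exponents (1.2) and (1.3) agree up to a constant factor. Their ratio tends to one when $C$ and $\log(1/\eta)/\log C$ both tend to infinity.

The last result applies to unrestricted algorithms. The decision problem $\mathrm{LPN}_\nu$ gives samples $(a,\langle a,u\rangle+e)$, where $a$ is uniform in $\mathbb F_2^\ell$, $u$ is secret, and $e\sim\mathrm{Bernoulli}(\nu)$. They must be distinguished from uniform samples. For constant $\nu$, the algorithm of Blum, Kalai, and Wasserman takes time $2^{O(\ell/\log\ell)}$ [3].

**Theorem 1.3 (Hardness from noisy parity).** *Fix $C\ge1$ and a rational $0<\rho<1/2$. Suppose a randomized learner for $\mathcal P_d$, given $\sigma$, runs in time $\mathrm{poly}(n^d,1/\eta)$ on instances supported on $\{0,\pm1\}^n\times\{0,1\}$. Suppose that with probability at least $2/3$ it outputs a circuit $h$ with $\operatorname{err}_C(h)\le\eta$. Then $\mathrm{LPN}_{\rho^2/4}$ can be solved in time $2^{O(\ell^{2/3})}$.*

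**Proof overview.** The first SDP slightly reweights the sample so that no element of $V^s$ is concentrated on one point. Random outliers then carry less than half of the weighted energy of every such function. The second SDP relaxes the problem of fitting all labels outside some set with this property. It treats the noise scale as a variable, and it keeps moments of degree $2s$ in the coefficients but only of degree one in the inlier indicators. The Pell identity for Chebyshev polynomials certifies the tail bound within this relaxation.

For the lower bounds, we hide a set of mass about $C^{-m}$, on which $p$ is large, behind outliers that cancel its first $m$ moments.

## 2 Weights and algorithm

This section specifies the two programs. Set
$$\alpha=\frac{1+2\rho}4,\qquad\zeta=\alpha-\rho=\frac{1-2\rho}4,\qquad\tau=\frac{\zeta^2}{\log(2L/\delta)}.$$
Let $\psi_i\in\mathbb R^L$ list the values at $X_i$ of a fixed basis of $V^s$. Write $A(\omega)=\sum_i\omega_i\psi_i\psi_i^{\top}$. The first program does not read the labels:
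$$\text{maximize }\sum_i\omega_i\quad\text{subject to}\quad\omega\in[0,1]^M,\qquad\omega_i\psi_i\psi_i^\top\preceq\tau\big(A(\omega)+\theta I\big)\quad(i\le M).\tag{2.1}$$
The algorithm uses $\theta=0$. The following is a form of the reweighting theorem of Cohen et al. [7].

**Lemma 2.1 (Little weight is lost).** *For every $\theta\ge0$, an optimizer of (2.1) exists and satisfies $\sum_i(1-\omega_i)\le L/\tau$.*

*Proof.* The feasible set is compact and contains zero. If $\theta>0$, the $i$th matrix constraint says that
$$\ell_i:=\omega_i\psi_i^\top(A(\omega)+\theta I)^{-1}\psi_i\le\tau.$$
Raising $\omega_i$ relaxes every other matrix constraint. So at an optimum, $\omega_i<1$ forces $\ell_i=\tau$. Since $\sum_i\ell_i\le L$, at most $L/\tau$ weights are below one. Any limit point of these optimizers as $\theta\downarrow0$ is feasible for $\theta=0$, which proves the remaining case. □

Let $S=\{i:\omega_i>0\}$. If $S$ is empty, return zero. Otherwise, choose a complement $V'$ in $V$ of the functions vanishing at every $X_i$ with $i\in S$. Parametrize $V'$ linearly as $q_w$.

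Let $a$ be one more variable, representing the noise scale. Let $\mathcal R_j$ be the polynomials in $(w,a)$ of degree at most $j$. An element $F\in\mathcal R_s\otimes V^s$ has a value $F(x)\in\mathcal R_s$ at each point $x$.

The unknowns of the second program are linear functionals $\Lambda$ and $\Lambda_i$ ($i\in S$) on $\mathcal R_{2s}$. One may think of $\Lambda$ as an expectation over candidate fits, and of $\Lambda_i$ as its restriction to the fits that retain sample $i$. We minimize $\Lambda(a^{2s})$ subject to $\Lambda(1)=1$ and
$$0\le\Lambda_i(f^2)\le\Lambda(f^2)\qquad(i\in S,\ f\in\mathcal R_s),\tag{2.2}$$
$$\Lambda_i\big((a^2-(q_w(X_i)-Y_i)^2)f^2\big)\ge0\qquad(i\in S,\ f\in\mathcal R_{s-1}),\tag{2.3}$$
$$\sum_{i\in S}\omega_i(\Lambda-\Lambda_i)\big(F(X_i)^2\big)\le\alpha\sum_{i\in S}\omega_i\Lambda\big(F(X_i)^2\big)\qquad(F\in\mathcal R_s\otimes V^s).\tag{2.4}$$
The output is $\widehat p=q_{\Lambda(w)}$. Lemma 3.4 shows that the minimum is attained.

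Each family of constraints says that a quadratic form, depending linearly on the unknowns, is positive semidefinite. There are at most $(M+1)(D+2)^{2s}$ unknowns and $O(M)$ forms, each of order at most $L(D+2)^s$. This proves part 2 of Theorem 1.1.

Call the sample *good* if
$$\sum_iO_i\omega_if(X_i)^2\le\alpha\sum_i\omega_if(X_i)^2\qquad\text{for all }f\in V^s.\tag{2.5}$$

## 3 A Chebyshev certificate for the error tail

This section is deterministic. "Sum of squares" means a sum of squares of elements of $\mathcal R_s$. By (2.2), the functionals $\Lambda$, $\Lambda_i$, and $\Lambda-\Lambda_i$ are nonnegative on sums of squares. We repeatedly use the fact that a nonnegative univariate polynomial of degree at most $2s$ is a sum of squares of polynomials of degree at most $s$.

Let $U_{s-1}$ be the Chebyshev polynomial of the second kind, and define
$$b=2a^2+2\sigma^2,\qquad H(t,b)=b^{s/2}T_s(t/\sqrt b),\qquad J(t,b)=b^{(s-1)/2}U_{s-1}(t/\sqrt b).$$
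By parity, $H$ and $J$ are polynomials in $t$ and $b$. If $t\in\mathcal R_1$, they lie in $\mathcal R_s$ and $\mathcal R_{s-1}$ respectively. The Pell identity $1-T_s(u)^2=(1-u^2)U_{s-1}(u)^2$ becomes
$$b^s-H(t,b)^2=(b-t^2)J(t,b)^2.\tag{3.1}$$
The univariate inequality $b^s\le2^{2s-1}(a^{2s}+\sigma^{2s})$ gives
$$\Lambda(b^s)\le2^{2s-1}\big(\Lambda(a^{2s})+\sigma^{2s}\big).\tag{3.2}$$
Put $t_i=q_w(X_i)-p(X_i)$ and $H_i=H(t_i,b)$. These expressions involve $p$ and $\sigma$, and appear only in the analysis.

**Lemma 3.1 (Energy bound).** *On a good sample, every feasible point satisfies*
$$(1-2\alpha)\sum_{i\in S}\omega_i\Lambda(H_i^2)\le M\,\Lambda(b^s).$$

*Proof.* Since $1\in V$, the function $F(x)=H(q_w(x)-p(x),b)$ belongs to $\mathcal R_s\otimes V^s$. Split $E:=\sum_{i\in S}\omega_i\Lambda(H_i^2)$ into three parts:
$$E=\sum_{O_i=1}\omega_i\Lambda(H_i^2)+\sum_{O_i=0}\omega_i(\Lambda-\Lambda_i)(H_i^2)+\sum_{O_i=0}\omega_i\Lambda_i(H_i^2).$$

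By (2.5), $\sum_i(\alpha-O_i)\omega_iH_i^2$ is a positive semidefinite quadratic form in the coordinates of $F$. It is therefore a sum of squares, and the first part is at most $\alpha E$. The second part is at most $\alpha E$ by (2.2) and (2.4).

For an inlier $i$, write $r_i=q_w(X_i)-Y_i$ and $\xi_i=Y_i-p(X_i)$. Then $t_i=r_i+\xi_i$ and $|\xi_i|\le\sigma$. Also,
$$b-t_i^2=2(a^2-r_i^2)+2(\sigma^2-\xi_i^2)+(r_i-\xi_i)^2.$$
Multiply by $J(t_i,b)^2$ and apply $\Lambda_i$. The first term is nonnegative by (2.3), and the other two are nonnegative by (2.2). Hence (3.1) gives
$$\Lambda_i(H_i^2)\le\Lambda_i(b^s)\le\Lambda(b^s),$$
where the last step uses that $b^s$ is a sum of squares. The third part is thus at most $M\Lambda(b^s)$. □

**Lemma 3.2 (Rounding inequality).** *For each $\lambda>1$ there are $\kappa_0,\kappa_1>0$ with $\kappa_1\lambda^{2s}-\kappa_0=T_s(\lambda)^2-1$ such that*
$$H(t,b)^2-\kappa_1t^{2s}+\kappa_0b^s$$
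*is a sum of squares for every $t\in\mathcal R_1$.*

*Proof.* The roots $u_1,\dots,u_s\in(-1,1)$ of $T_s$ are symmetric about zero. Hence, for $v\ge0$,
$$\Phi(v):=T_s(v^{1/(2s)})^2=4^{s-1}\prod_j(v^{1/s}-u_j^2).$$
Its derivative
$$\Phi'(v)=\frac{4^{s-1}}s\sum_j\prod_{i\ne j}(1-u_i^2v^{-1/s})$$
is positive and nondecreasing on $[1,\infty)$.

Let $\kappa_1v-\kappa_0$ be the tangent to $\Phi-1$ at $v=\lambda^{2s}$. By convexity it lies below $\Phi-1$ on $[1,\infty)$. Since $\Phi(1)=1$ and $\kappa_1>0$, it is nonpositive on $[0,1]$, and $\kappa_0\ge\kappa_1$. Consequently
$$T_s(u)^2-\kappa_1u^{2s}+\kappa_0\ge0\qquad(u\in\mathbb R).$$

Write this even polynomial as a sum of squares and average over $u\mapsto-u$. This expresses it as a sum of terms $g(u)^2$, where each $g$ is even or odd and has degree at most $s$. If $g$ has the parity of $s$, then $b^sg(t/\sqrt b)^2$ is the square of an element of $\mathcal R_s$. Otherwise it is $b$ times the square of an element of $\mathcal R_{s-1}$. Both are sums of squares. □

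**Proposition 3.3 (Empirical tail).** *On a good sample, the optimal value of the second program is at most $\sigma^{2s}$. Every feasible point with $\Lambda(a^{2s})\le\sigma^{2s}$ gives, for all $\lambda>1$,*
$$\#\{i:|\widehat p(X_i)-p(X_i)|>2\lambda\sigma\}\le\frac L\tau+\frac{M}{(1-2\alpha)(T_s(\lambda)^2-1)}.\tag{3.3}$$

*Proof.* Choose $w^*$ so that $q_{w^*}(X_i)=p(X_i)$ for all $i\in S$. Let $\Lambda$ be evaluation at $(w^*,\sigma)$, and set $\Lambda_i=(1-O_i)\Lambda$. This point is feasible, with (2.4) following from (2.5), and its value is $\sigma^{2s}$.

Now take any feasible point of value at most $\sigma^{2s}$. By (3.2), $\Lambda(b^s)\le(2\sigma)^{2s}$. Put $e_i=\Lambda(t_i)=\widehat p(X_i)-p(X_i)$. The polynomial $t^{2s}$ lies above its tangent at $e_i$, so $\Lambda(t_i^{2s})\ge e_i^{2s}$. If $i\in S$ and $|e_i|>2\lambda\sigma$, Lemma 3.2 yields
$$\Lambda(H_i^2)\ge\kappa_1e_i^{2s}-\kappa_0(2\sigma)^{2s}>(T_s(\lambda)^2-1)(2\sigma)^{2s}.$$

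If $\sigma=0$, Lemma 3.1 shows that no such index exists. If $\sigma>0$, it bounds their total weight by the second term of (3.3). Passing from weight to cardinality costs at most $\sum_i(1-\omega_i)\le L/\tau$. □

**Lemma 3.4 (Attainment).** *The second program attains its minimum on every input with $S\ne\varnothing$.*

*Proof.* Any data can be viewed as an instance with $p=0$, $\sigma=\max_i|Y_i|$, and no outliers. That instance is good, so the program is feasible. On a sublevel set of the objective, (3.2) and Lemmas 3.1 and 3.2 bound $\Lambda(q_w(X_i)^{2s})$ for all $i\in S$. These linear forms span the linear forms in $w$. After a change of coordinates, $\Lambda(v^{2s})$ is therefore bounded for each variable $v$.

This bounds all moments. Adjoin $v_0=1$ to the variables. Among the exponent vectors $\mathbf j$ with $|\mathbf j|=s$ that maximize $\Lambda(v^{2\mathbf j})$, take one of largest Euclidean norm. If two of its entries were positive, it would be the midpoint of two other exponent vectors. By Cauchy–Schwarz both would be maximizers, and one would have larger norm. So the maximum occurs at a pure power.

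The diagonal of the moment matrix of $\Lambda$ is thus bounded, and hence so is the whole matrix. By (2.2), the same holds for each $\Lambda_i$. The sublevel sets are closed and bounded. □

## 4 Probability and sample complexity

We need two events, and neither depends on the labels.

**Lemma 4.1 (A good sample).** *The sample is good with probability at least $1-\delta/2$.*

*Proof.* Condition on the covariates, which fixes $\omega$. On the range of $A=A(\omega)$, put $v_i=\sqrt{\omega_i}A^{-1/2}\psi_i$ for $i\in S$. Then $\sum_iv_iv_i^\top=I$, and $|v_i|^2\le\tau$ by (2.1).

The matrices $(O_i-\mathbb EO_i)v_iv_i^\top$ are independent and centered. Each has norm at most $\tau$, and their variances sum to at most $(\tau/4)I$. The matrix Bernstein inequality [24] bounds the probability that their sum has an eigenvalue above $\zeta$ by
$$L\exp\Big(-\frac{\zeta^2/2}{\tau/4+\tau\zeta/3}\Big)\le Le^{-\zeta^2/\tau}=\delta/2.$$
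Outside this event, $\sum_iO_iv_iv_i^\top\preceq(\rho+\zeta)I$, which is (2.5). □

Let $\mathcal E$ be the class of sets $\{|f|>t\}$ with $f\in V$ and $t\ge0$. Each is a union of two positivity sets of elements of $V$. So $\mathcal E$ has at most $(j+1)^{2D}$ traces on any $j$ points.

Let $\mu_M$ be the empirical measure. The relative Vapnik–Chervonenkis inequality [5, Theorem 5.1] says that, with probability at least $1-\delta/2$, every $E\in\mathcal E$ satisfies
$$\mu(E)-\mu_M(E)\le2\sqrt{\mu(E)\Delta},\qquad\Delta=\frac{2D\log(2M+1)+\log(8/\delta)}M.$$
In particular,
$$\mu(E)\le2\mu_M(E)+4\Delta.\tag{4.1}$$

Apply (4.1) to $E=\{|\widehat p-p|>C\sigma\}$ and use (3.3) with $\lambda=C/2$. If $S$ is empty, (3.3) holds trivially by Lemma 2.1. Since $1-2\alpha=(1-2\rho)/2$ and $D\le L\le M$, we obtain (1.1). When $\sigma=0$, the set $E$ does not depend on $C$, and we let $C\to\infty$. This completes the proof of Theorem 1.1.

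## 5 Statistical-query and low-degree lower bounds

We construct two laws on the Boolean cube and then plant them in a polynomial regression instance. Put
$$N=\lceil1100\,mC^2\rceil,\qquad\sigma=8\sqrt{m/N},\qquad\beta=e^{-12m}\binom Nm^{-1/2}.$$
Then $(C+1)\sigma<1/2$. Also $\binom Nm\le(eN/m)^m\le(55C)^{2m}$, so $\beta\ge(c/C)^m$.

Let $\mathcal U$ be the uniform law on $\{\pm1\}^N$. Write $z_T=\prod_{j\in T}z_j$, and define the *bulk*
$$\mathcal B=\Big\{z:\Big|\sum_jz_j\Big|\le\sigma N\Big\}.$$

**Lemma 5.1 (A hidden atom).** *There are probability laws $A_0,A_1$ on $\{\pm1\}^N$ with the following properties.*

1. *$\widehat A_y(T):=\mathbb E_{A_y}z_T=0$ whenever $1\le|T|\le m$.*
2. *On $\mathcal B$, both laws have density in $[1/2,3/2]$ with respect to $\mathcal U$.*
3. *Outside $\mathcal B$, the law $A_0$ has no mass, and $A_1$ has only an atom of mass $\beta$ at $\mathbf 1=(1,\dots,1)$.*

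*Proof.* For $0\le j\le m$, let $k_j=\binom Nj^{-1/2}\sum_{|T|=j}z_T$. These functions are orthonormal under $\mathcal U$. Put $u=N^{-1/2}\sum_iz_i$.

The sum $\sum_{|T|=j}z_T$ is the coefficient of $v^j$ in $\prod_i(1+vz_i)$. For complex $v$ we have $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$. Cauchy's estimate on $|v|=\sqrt{j/N}$, together with $\binom Nj\ge(N/j)^j$, therefore gives
$$|k_j|\le\exp(|u|\sqrt m+m/2).$$
The bulk is $\{|u|\le8\sqrt m\}$, so $|k_j|\le e^{8.5m}$ there.

Let $G_{ij}=\mathbb E_{\mathcal U}[k_ik_j1_{\mathcal B^c}]$. Use $1_{\mathcal B^c}\le\exp(6\sqrt m\,|u|-48m)$ and $\mathbb Ee^{t|u|}\le2e^{t^2/2}$ to get
$$|G_{ij}|\le e^{-47m}\,\mathbb Ee^{8\sqrt m|u|}\le2e^{-15m}.$$
In particular, $\|G\|_{\infty\to\infty}\le1/2$.

We seek
$$A_y=y\beta\,\delta_{\mathbf 1}+1_{\mathcal B}(1+f_y)\,\mathcal U,\qquad f_y=\sum_{j=0}^mc_jk_j.$$
The conditions $\int k_i\,dA_y=1_{\{i=0\}}$ are equivalent to
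$$((I-G)\mathbf c)_i=G_{i0}-y\beta k_i(\mathbf 1)\qquad(0\le i\le m).$$
Since $\beta k_i(\mathbf 1)\le e^{-12m}$, the solution satisfies $\|\mathbf c\|_\infty\le4e^{-15m}+2e^{-12m}$. On the bulk,
$$|f_y|\le(m+1)e^{8.5m}\|\mathbf c\|_\infty\le4e^{-5.5m}+2e^{-2.5m}<1/2.$$
So both $A_y$ are probability laws satisfying properties 2 and 3. They are invariant under coordinate permutations, so $\int k_j\,dA_y=0$ for $1\le j\le m$ gives property 1. □

**The instances.** Let $n'=\lfloor n/(Nd)\rfloor$ and $Q=(n')^d=\Theta(n^d)$. The secret is a uniformly random table $w\in\{\pm1\}^{[N]\times[n']^d}$.

A covariate consists of $N$ pairs $(i_j,\epsilon_j)\in[n']^d\times\{\pm1\}$. We encode each pair by the $d$ standard basis vectors of $\mathbb R^{n'}$ named by $i_j$, multiplying the first by $\epsilon_j$. Unused coordinates are zero. Then
$$z_j(x):=\epsilon_jw_{j,i_j}$$
is a multilinear form of degree $d$ in $x$. The target is $p_w=N^{-1}\sum_jz_j$.

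Put $\pi=\rho/3$. Under $P_0$, the pairs are uniform and $Y\sim\mathrm{Bernoulli}(\pi)$ is independent of them. Under $P_w$, draw $Y$ and the indices $i_j$ in the same way, draw $z\sim A_Y$, and set $\epsilon_j=z_jw_{j,i_j}$. Thus
$$\frac{dP_w}{dP_0}=1+\Delta_w,\qquad\Delta_w(x,y)=\sum_{|T|>m}\widehat A_y(T)\prod_{j\in T}\epsilon_jw_{j,i_j}.\tag{5.1}$$

If $z=\mathbf 1$, then $Y=p_w=1$. If $z\in\mathcal B$, then $|p_w|\le\sigma$ and $\mathbb P(Y=1\mid X)\le3\pi=\rho$. So at every $x$, the label violates the noise bound with some probability $\rho(x)\le\rho$. Any such law is an instance of our model: draw $O\sim\mathrm{Bernoulli}(\rho)$, and let the adversary use an outlier with probability $\rho(x)/\rho$.

For a hypothesis $h$, let $Z_h=\{h\ge1/2\}$. Because $(C+1)\sigma<1/2$,
$$\operatorname{err}_C(h)\ge P_w(X\in Z_h,\ z\in\mathcal B)+P_w(X\notin Z_h,\ z=\mathbf 1).\tag{5.2}$$

*Proof of Theorem 1.2, part 1.* Fix a query $\varphi$, and put
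$$\Psi(w)=\mathbb E_{P_w}\varphi-\mathbb E_{P_0}\varphi=\mathbb E_{P_0}[\varphi\Delta_w].$$
This is a multilinear polynomial in $w$ with no terms of degree at most $m$. In degree $j$ it has at most $(NQ)^j$ coefficients, each of modulus at most $Q^{-j}$. So its degree-$j$ part has $L^2$ norm at most $(N/Q)^{j/2}$.

For $r\ge2$, hypercontractivity [23] bounds the $L^r$ norm of a degree-$j$ polynomial on the cube by $(r-1)^{j/2}$ times its $L^2$ norm. With $r=k+3$ and $n$ large,
$$\|\Psi\|_r\le\sum_{j>m}(rN/Q)^{j/2}\le2(rN/Q)^{(m+1)/2}\le\frac1{2M_*}.$$
Hence $\mathbb P_w(|\Psi|>1/M_*)\le2^{-k-3}$.

Fix the learner's coins, and answer each query with its expectation under $P_0$. The queries and the output $h$ then do not depend on $w$. All answers are valid for $P_w$ except with probability $1/8$. There are two cases.

- If $P_0(X\in Z_h)\ge1/10$, the first term of (5.2) is at least $\frac12(\frac1{10}-2e^{-32m})>\eta_m$ for every $w$.
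- Otherwise, note that the law of $X$ given $z=\mathbf 1$, averaged over $w$, is uniform. By Markov's inequality, $P_w(X\in Z_h\mid z=\mathbf 1)\le1/2$ with probability at least $4/5$ over $w$. The second term of (5.2) is then at least $\pi\beta/2>\eta_m$.

The learner therefore fails with probability at least $4/5-1/8>2/3$. □

*Proof of Theorem 1.2, part 2.* If $\operatorname{err}_C(h)\le\eta_m\le\pi\beta/4$, then (5.2) gives
$$P_w(X\in Z_h\mid Y=1)-P_w(X\in Z_h\mid Y=0)\ge\beta-\eta_m/\pi\ge3\beta/4.\tag{5.3}$$
Under $P_0$ this difference is zero for every $h$. Estimating it on $O(\eta_m^{-2})$ fresh samples gives the test.

The likelihood ratio of $M$ samples is $\mathbb E_w\prod_i(1+\Delta_w(X_i,Y_i))$. Expand the product. Since $\Delta_w$ has mean zero, terms indexed by different sets of samples are orthogonal, and terms indexed by more than $k$ samples are orthogonal to $f$. By Cauchy–Schwarz,
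$$\big|\mathbb E_w\mathbb E_{P_w^M}f-\mathbb E_{P_0^M}f\big|^2\le\operatorname{Var}_{P_0^M}(f)\sum_{j=1}^k\binom Mj\mathbb E_{w,w'}\chi^j,\tag{5.4}$$
where $w'$ is an independent copy of $w$ and $\chi=\mathbb E_{P_0}[\Delta_w\Delta_{w'}]$. From (5.1),
$$\chi=\sum_{|T|>m}\mathbb E_Y[\widehat A_Y(T)^2]\prod_{j\in T}\frac{\langle w_j,w'_j\rangle}Q.$$

The factors in each product are independent averages of $Q$ random signs. By Khintchine's inequality, each has $L^k$ norm at most $\sqrt{k/Q}$. For large $n$, therefore,
$$\|\chi\|_k\le\sum_{j>m}(N\sqrt{k/Q})^j\le2(N^2k/Q)^{(m+1)/2}.$$
The sum in (5.4) is at most $\exp(M\|\chi\|_k)-1=O(n^{-\gamma/2})$. □

## 6 Hardness from noisy parity

This section proves Theorem 1.3. Noisy parity samples let us suppress the label $0$ at the hidden pattern $z=\mathbf 1$ without knowing where that pattern occurs.

*Proof of Theorem 1.3.* Take an odd integer $k=\Theta(\ell^{2/3})$, and put $q=2^{\lceil\ell/k\rceil}$. For large $\ell$ we have $k\ge3$ and $q\ge2k$. Pad the secret with zeros and the samples with random bits. We can then identify the secret, $\mathbb F_2$-linearly, with a polynomial $u$ of degree less than $k$ over $\mathbb F_q$. Fix distinct $\xi_1,\dots,\xi_{2k}\in\mathbb F_q$.

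A covariate consists of $2k$ pairs $(i_j,\epsilon_j)\in\mathbb F_q\times\{\pm1\}$, each encoded as a signed basis vector of $\mathbb R^q$. Thus $n=2kq$, and
$$z_j(x):=\epsilon_j(-1)^{\operatorname{Tr}(i_ju(\xi_j))}$$
is a real linear function of $x$.

*Generating samples.* With probability $\pi=\rho/2$, output a uniform covariate with label $1$. Otherwise, draw an LPN sample $(a,v)$ and a uniform $k$-subset $T\subset[2k]$. By interpolation, there are unique $(i_j)_{j\in T}$ such that
$$\langle a,f\rangle=\sum_{j\in T}\operatorname{Tr}(i_jf(\xi_j))\qquad\text{for all }f\text{ of degree less than }k.$$
They are uniformly distributed and can be computed by linear algebra. Choose the other indices uniformly. Choose the signs uniformly subject to $\prod_{j\in T}\epsilon_j=-(-1)^v$. Output this covariate with label $0$.

If $v$ is uniform, the covariate is independent of the label. If the samples come from $\mathrm{LPN}_\nu$, then $z_T=-1$ with probability $1-\nu$. In that case, given label $0$, the covariate has density
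$$1-(1-2\nu)g(z),\qquad g(z):=\mathbb E_Tz_T,$$
with respect to the uniform law.

If $z$ has $j$ negative entries, then $\binom{2k}jg(z)$ is the coefficient of $t^j$ in $(1-t^2)^k$. So $g(\mathbf 1)=1$, $g(-\mathbf 1)=-1$, and $g=0$ for odd $j$. For even $j$ with $0<j<2k$,
$$|g|=\binom k{j/2}\Big/\binom{2k}j\le1\Big/\binom k{j/2}\le\frac13.$$
The density is therefore $2\nu$ at $z=\mathbf 1$ and at least $1/2$ elsewhere.

*The target.* Let $\sigma=1/(5C)$ and $d=\lceil\sqrt{5Ck}\rceil$. The number $j(x)$ of negative entries of $z$ is affine in $x$. Put
$$p(x)=\frac{T_d\big(1+(1-j(x))/k\big)}{T_d(1+1/k)}.$$
Then $p=1$ when $z=\mathbf 1$. Elsewhere $|p|\le\sigma$, because $T_d(1+1/k)\ge1+d^2/k$.

With $\nu=\rho^2/4$, the label violates the noise bound with probability at most $2\nu/\pi=\rho$ at $z=\mathbf 1$. Elsewhere it does so with probability at most $2\pi=\rho$. The instance is admissible.

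*The test.* Put $\beta=4^{-k}$ and run the learner with $\eta=\pi\beta/4$, stopping it at its time bound. As in (5.3), a successful output satisfies
$$\mathbb P(h\ge1/2\mid Y=1)-\mathbb P(h\ge1/2\mid Y=0)\ge\beta-2\nu\beta-\eta/\pi\ge\beta/2.$$
For uniform $v$ this difference is zero. We distinguish the two cases with $2^{O(k)}$ fresh samples. The total time is
$$\mathrm{poly}(n^d,4^k)=2^{O(\sqrt k\,(\ell/k+\log k)+k)}=2^{O(\ell^{2/3})}.\qquad\square$$

## 7 Significance, related work, and limitations

The noise model goes back to Arora and Khot [2], and was developed in [17, 18, 1, 25]. The cell-based algorithms in that line can examine every small region separately. In high dimension a learner has to find the rare regions in which its fit is wrong. Our results price that search: a factor $n^d$ in the sample size buys two powers of $C$ in the error tail. The quasi-polynomial cost needs both outliers and inlier noise, and it is present for arbitrarily small constant $\rho$.

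The closest algorithmic precedent is Chen, Koehler, Moitra, and Yau [6]. They treat randomly placed response outliers on arbitrary bounded designs and control mean-square error. They require the retained samples to preserve the covariance, and they use sum-of-squares programming to reach the breakdown point $1/2$. Constraint (2.4) is a version of their spectral condition on $V^s$. Relaxations with inlier indicators also appear in [20], under distributional assumptions.

A mean-square bound gives a tail of order $C^{-2}$, which corresponds to $s=1$. The additions here are all higher even orders, the factor $2+\varepsilon$ through the Chebyshev certificate, and the removal of scale parameters. Keeping the relaxation linear in the indicators makes its size $\mathrm{poly}(M,D^s)$ rather than $M^{O(s)}$.

The lower bounds use moment matching in the manner of [13], within the planted constraint-satisfaction framework of Feldman, Perkins, and Vempala [15]. Laws like $A_0$, with bounded independence and nearly balanced support, were constructed by Boppana, Håstad, Lee, and Viola [4]. See [21] for the low-degree method.

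Hardness is known for halfspaces with Massart noise [11, 12]. Diakonikolas, Gao, Kane, Pensia, and Xie [10] prove computational barriers for parameter estimation under response contamination. Section 6 follows the general strategy of passing from noisy parities to learning through polynomial approximation, as in Daniely [8]. It uses the Chebyshev approximation of AND from [22]. For background on SQ lower bounds in robust statistics, see [9].

The results have four limitations.

- Theorem 1.2 concerns restricted models. Theorem 1.3 covers all algorithms but is conditional, and it does not give the matching exponent.
- The exact sample exponent comes from the low-degree bound. Reading SQ tolerance $1/M_*$ as $M_*^2$ samples would overstate that exponent by a factor of two, as it does for planted constraint satisfaction [15]. Our estimator is not an SQ algorithm.
- With $n^{da}$ samples, for noninteger $a>1$, we achieve tail exponent $2\lfloor a\rfloor$, and the low-degree barrier is at $\lfloor2a\rfloor$. These differ by one when the fractional part of $a$ is at least $1/2$. We also do not show that the factor $\varepsilon^{-1/2}$ near $C=2$ is necessary.
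- The hard designs are not product measures. For product designs in fixed dimension, the algorithm of [25] remains preferable.

## A Statistical benchmark and finite precision

### A.1 An inefficient estimator

**Proposition A.1.** *There is an estimator, given neither $\mu$ nor $\sigma$, that with probability at least $1-\delta$ attains $\operatorname{err}_2=O_\rho(D\log(2M/\delta)/M)$.*

*Proof.* Call a trace of $\mathcal E$ on the sample *large* if it has at least
$$k_0=\frac{2\big(2D\log(M+1)+\log(2/\delta)\big)}{(1-2\rho)^2}$$
points. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every large trace has a strict majority of inliers.

Choose $q\in V$ and the least $a\ge0$ such that $|q(X_i)-Y_i|\le a$ holds on a strict majority of every large trace. The minimum exists because the feasible set is a nonempty finite union of polyhedra. On the event above, $a\le\sigma$.

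If the trace of $\{|q-p|>2\sigma\}$ were large, the two majorities would share a point. At that point $|q-p|\le2\sigma$, a contradiction. So this trace has fewer than $k_0$ points, and (4.1) finishes the proof. □

### A.2 Rational inputs

**Proposition A.2.** *Let $V=\mathcal P_d$, and suppose that the data and parameters are rational. Suppose the algorithm is given $\xi\in(0,1)$ and a bound $R\ge1$ on $\sigma$ and on the coefficients of $p$. Then (1.1), with $\sigma+\xi$ in place of $\sigma$ and larger absolute constants, is achievable in time polynomial in the input length, $(D+2)^s$, and $\log(R/\xi)$.*

*Proof.* Use monomial bases, take $V'=V$ and $S=[M]$, and round $\tau$ down to a rational within a factor of two. Use a rational $\theta>0$ in (2.1), to be chosen below. Add $\alpha\theta\sum_j\Lambda(F_j^2)$ to the right side of (2.4), where the $F_j\in\mathcal R_s$ are the coordinates of $F$.

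Choose $a_0$ larger than every $|q_w(X_i)-Y_i|$ for $w\in[-1,1]^D$. For each variable $v$, add the constraint
$$\Lambda(v^{2s})\le(R+a_0+2)^{2s}.$$
By the proof of Lemma 3.4, this bounds all the unknowns.

Both programs now have explicit, strictly feasible rational points. For the first, take all weights equal and sufficiently small. For the second, let $\Lambda$ be the average over $[-1,1]^D\times[a_0,a_0+1]$, and put $\Lambda_i=(1-\alpha/2)\Lambda$. The ellipsoid method [16] therefore finds exactly feasible points, within $1$ and $\xi^{2s}$ of the respective optima.

Whitening by $A+\theta I$ in Lemma 4.1 gives $\sum_iO_i\omega_i\psi_i\psi_i^\top\preceq\alpha(A+\theta I)$ with the same probability. On this event the true parameters are feasible, so the computed value is at most $(\sigma+\xi)^{2s}$.

Now repeat Section 3 with the valid noise bound $\sigma+\xi$. The right side of Lemma 3.1 gains the term $2\alpha\theta\sum_j\Lambda(F_j^2)$. The coefficients of the $F_j$ and the moments of $\Lambda$ are explicitly bounded. So this term is at most $\theta R'$, where $R'$ has polynomial bit length and does not depend on $\theta$. Taking $\theta=(2\xi)^{2s}/R'$ replaces $M$ by $M+1$ in the second term of (3.3). Section 4 then applies unchanged. □
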